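\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wpriv}{w_{\mathrm{priv}}}

\title{The Sample Complexity of Every Bounded Loss\\ in the Non-interactive Local Model of Differential Privacy}
\author{Claude}
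\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many players are needed to minimize an arbitrary bounded loss in the non-interactive Local Differential Privacy (LDP) model. Earlier work gave bounds for particular families of losses. A characterization was known for binary classification, with a gap of $\log|\cC|$ for a class $\cC$.

We first associate with each loss and error $\alpha$ a number $\Phi$, defined without reference to protocols. Error $\alpha$ requires $\Phi/\epsilon^2$ players, and $O(\lambda\lceil\Phi/\epsilon^2\rceil)$ players sending one bit each achieve error $O(\lambda\alpha)$, where $\lambda=O(\log((2+\Phi)/\alpha))$. No factor in these bounds depends on the dimension or on the number of parameters, and no convexity or smoothness is assumed. Next, we give a semidefinite program that estimates the sample complexity within a dimension factor. Finally, we show that approximation by inner products is essentially the only way to obtain an efficient protocol. A Lipschitz loss has polynomial sample complexity if and only if, after each parameter is replaced by a randomized one that is nearly as good on every record, the loss is uniformly close to an inner product of vectors of polynomial length.
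\end{abstract}

\noindent\textbf{Keywords:} Local Differential Privacy, Risk Minimization, Sample Complexity, Rate-Distortion Theory, Factorization Norms

\section{Introduction}

In the local model of differential privacy, each person randomizes her own record before anyone else sees it. The simplest protocols in this model are non-interactive: every player sends one message, and the server computes its answer from these messages. Such protocols are easy to deploy, but they fit poorly with optimization. The server cannot ask for a gradient at a point suggested by earlier answers. It cannot even ask how good its final answer is.

\paragraph{Problem setting}
We are given a parameter set $\cC$, a data universe $\cD$ and a loss $\ell:\cC\times\cD\to[0,1]$. Each of $n$ players holds an independent record from an unknown distribution $P$ on $\cD$. Write
\[
L(w;P)=\E_{x\sim P}\,\ell(w;x),\qquad L^*(P)=\min_{w\in\cC}L(w;P),\qquad \Err_P(w)=L(w;P)-L^*(P).
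\]
The \emph{sample complexity} $n^*(\alpha)$ is the least $n$ for which some non-interactive $\epsilon$-LDP protocol outputs $\wpriv$ with $\E\,\Err_P(\wpriv)\le\alpha$ for every $P$. We treat the empirical risk of a fixed dataset in Section~\ref{sec:emp}.

The answer depends strongly on the loss. For convex Lipschitz losses in $\mathbb{R}^p$, the protocol of \citet{STU} needs a number of players exponential in $p$, while for linear regression polynomially many suffice. \citet{WGSX} improved the dependence on $\alpha$ for very smooth losses, and the dependence on $p$ for generalized linear losses. Both improvements rest on polynomial approximation. \citet{DF20} proved that some convex linear models do require exponentially many players. To our knowledge, the only general characterization concerns the zero-one loss of binary classification.

\begin{theorem}[\citealp{ENP}]\label{thm:enp}
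Let $\cC$ be a finite class of $\pm1$-valued functions, and let $\gamma_2(\cC,\alpha)$ be the least factorization norm of a matrix within $\alpha$ of the matrix of $\cC$ in every entry. For agnostic learning with constant confidence, $O(\gamma_2(\cC,\alpha)^2\log|\cC|/(\epsilon^2\alpha^2))$ players suffice for error $2\alpha$. For some $\alpha'=\Omega(\alpha/\log(1/\alpha))$, error $\alpha'$ requires $\Omega((\gamma_2(\cC,\alpha)-1)^2/(\epsilon^2\alpha^2))$ players.
\end{theorem}

The lower bound relies on flipping labels, and its analogue is false for general losses, even strongly convex ones (Example~\ref{ex:sqrt}). The two bounds also differ by $\log|\cC|$, which plays the role of the dimension. \citet{WGSX} asked for natural conditions on a loss that allow a small sample complexity. We study the two-sided form of their question.

\begin{quote}\em
What is the non-interactive sample complexity of a given loss, and which property of the loss decides whether it is polynomial?
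\end{quote}

\paragraph{Our Contributions:}
The bounds below use an effective dimension $d=d(\alpha)$ and a logarithmic factor $\lambda=\lceil\log_2((2+d)/\alpha^2)\rceil$. We always have $d\le\min\{\ln|\cC|,\ \epsilon^2n^*(\alpha)\}$, and $d\le p\ln(3/\alpha)$ for a $1$-Lipschitz loss on the unit ball of $\mathbb{R}^p$.

\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main}) is that for every loss and every $\epsilon\le1$,
\[
n^*(\alpha)\ \ge\ \frac{\Phi(\alpha)}{\epsilon^2}
\qquad\text{and}\qquad
n^*\big((\lambda+2)\alpha\big)\ \le\ \lambda\Big\lceil\frac{36\,\Phi(\alpha)}{\epsilon^2}\Big\rceil .
\]
The number $\Phi(\alpha)$ compares the information needed to name a good parameter with the largest variance of a single bounded query. In the protocol, each player answers one random yes/no question by randomized response. For binary classification, this lowers the gap in the number of players from $\log|\cC|$ to $O(\log\log|\cC|+\log(1/\alpha))$, with the same factor lost in the error.

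\item We then give a computable estimate (Theorem~\ref{thm:pairs}). Let $\Delta(\alpha)$ be the largest distance by which one Euclidean embedding of the records separates all pairs of distributions that have no good parameter in common. This is the value of a semidefinite program whose size is polynomial in the loss table. Up to a factor $O(\lambda)$ in the error, $\epsilon^2n^*$ lies between $\Omega(\Delta^{-2}+d)$ and $O(\Delta^{-2}(d+\log(2/\alpha)))$.

\item We give a necessary and sufficient condition for polynomial sample complexity (Theorem~\ref{thm:inner} and Corollary~\ref{cor:iff}). The dimension $d$ must be polynomial, and the loss must be uniformly close to a short inner product on some class of randomized parameters that nearly dominates $\cC$. It follows that a server which can minimize a loss with polynomially many players can also estimate the optimal risk and select among models, without a second round.

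\item Finally, the proof of the main theorem applies to any constraint on the players' messages, including $(\epsilon,\delta)$-LDP, large $\epsilon$ and bounded communication (Theorem~\ref{thm:general}). It also shows, up to polynomial factors, for which losses interaction helps (Theorem~\ref{thm:seq}).
\end{enumerate}

Table~\ref{tab} compares these results with earlier ones.

\section{Related Work}

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|l|}
\hline
Result & Loss functions & Gap in the number of players & Gap in the error\\ \hline
\citet{STU} & Lipschitz, convex & upper bound & --\\ \hline
\citet{WGSX} & smooth, or generalized linear & upper bounds & --\\ \hline
\citet{DF20} & certain linear models & lower bound & --\\ \hline
\citet{ENP} & zero-one loss, any class & $O(\log|\cC|)$ & $O(\log(1/\alpha))$\\ \hline
\textbf{Theorem~\ref{thm:main}} & every bounded loss & $O(\lambda)$ & $O(\lambda)$\\ \hline
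\textbf{Theorem~\ref{thm:pairs}} & every bounded loss & $O(d+\log(2/\alpha))$ & $O(\lambda)$\\ \hline
\textbf{Theorem~\ref{thm:inner}} & every bounded loss & polynomial & polynomial\\ \hline
\end{tabular}}
\caption{Bounds for unrestricted non-interactive LDP protocols. A gap is the factor between the upper and the lower bound.}
\label{tab}
\end{table}

\citet{KLNRS} related local protocols to statistical queries and first separated interactive from non-interactive learning. \citet{DF19} and \citet{DF20} gave separations for natural classes. Polynomial approximation was used for non-interactive optimization by \citet{ZMW} and \citet{WGSX}.

The closest work is that of \citet{ENU} and \citet{ENP}. The former characterized the estimation of linear queries by an approximate factorization norm. The latter proved Theorem~\ref{thm:enp} and deduced that agnostic learning is equivalent to refutation. Their lower bounds use random pairs of distributions, which are a special case of the instances defining $\Phi$. For adaptive algorithms, general characterizations were given by \citet{Fel} for statistical queries and by \citet{CR} for LDP. These concern algorithms that may adapt to earlier answers, and the bounds of \citet{CR} differ by the logarithm of the size of a class.

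Several of our tools are known. Lower bounds that combine mutual information with a contraction inequality are standard \citep{DJW,XRa}; the new direction in Theorem~\ref{thm:main} is that such a bound can always be attained. Rate-distortion theory has been used to choose learning targets in bandit problems \citep{RVR,AVR}, and our use of the chain rule resembles correlation rounding \citep{RT}. The quantity $d$ is a form of the representation dimension of \citet{BNS}. Two-point bounds are known to be tight for linear functionals \citep{DL}, also under local privacy \citep{RS}. Section~\ref{sec:pairs} uses a doubling argument from the theory of approximately convex functions \citep{HU}, and Section~\ref{sec:inner} uses a discrete form of the envelope theorem \citep{MS}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\alpha,\epsilon\in(0,1]$, and $\cC$ and $\cD$ are finite. None of our main bounds depends on their sizes. A Lipschitz loss on a compact set therefore fits the setting: restrict $\cC$ to an $\eta$-net, and keep one record for each vector of losses rounded to multiples of $\eta$. Protocols transfer in both directions with additional error $O(\eta)$, and $\eta$ may be arbitrarily small.

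For a function $f$ on $\cD$ we write $f(P)=\E_{x\sim P}f(x)$ and $f(P-Q)=f(P)-f(Q)$. A \emph{query} is a function $q:\cD\to[-1,1]$. A \emph{mixed parameter} is a distribution $\pi$ on $\cC$, and $\ell(\pi;x)$, $L(\pi;P)$ and $\Err_P(\pi)$ denote averages over $\pi$. A \emph{prior} $\nu$ is a finitely supported distribution over distributions on $\cD$, and $\Var_\nu(q)$ is the variance of $q(P)$ for $P\sim\nu$.

\paragraph{Differential privacy in the local model.}
A \emph{channel} $K$ is a randomized map on $\cD$, and $KP$ is the law of its output on input $x\sim P$. We write $I(\nu,K)$ for the mutual information $I(P;Y)$, in nats, when $P\sim\nu$ and $Y\sim KP$.

\begin{definition}
A channel $K$ is $\epsilon$-LDP if $\Pr[K(x)\in E]\le e^\epsilon\Pr[K(x')\in E]$ for all records $x,x'$ and events $E$. A non-interactive $\epsilon$-LDP protocol draws a public random string $r$. Player $i$ sends $Y_i=K_{i,r}(x_i)$, where each $K_{i,r}$ is $\epsilon$-LDP. The server computes $\wpriv$ from $(r,Y_1,\dots,Y_n)$.
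\end{definition}

All our protocols are built from Algorithm~\ref{alg:rr}. It is $\epsilon$-LDP because $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. For a distribution $\rho$ on queries, let $K_\rho$ be the channel that draws $q\sim\rho$ publicly and outputs $q$ together with the bit $\mathrm{RR}(q)$.

\begin{algorithm}[h]
\caption{Randomized Response $\mathrm{RR}(q)$}\label{alg:rr}
\begin{algorithmic}[1]
\State \textbf{Input:} a record $x$, a public query $q$, privacy parameter $\epsilon$.
\State Send $B=1$ with probability $\frac12+\frac{\epsilon}{6}q(x)$, and $B=-1$ otherwise.
\end{algorithmic}
\end{algorithm}

The next two lemmas are versions of results of \citet{DJW}. We prove them in the appendix.

\begin{lemma}\label{lem:channel}
(a) For every $\epsilon$-LDP channel $K$ there is a random query $q$ such that $\KL(KP\|KQ)\le\epsilon^2\,\E_q\,q(P-Q)^2$ for all $P,Q$. In particular, $I(\nu,K)\le\epsilon^2\,\E_q\Var_\nu(q)$ for every prior $\nu$.

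(b) For all $\rho$ and $\nu$, we have $I(\nu,K_\rho)\ge\frac{\epsilon^2}{18}\,\E_{q\sim\rho}\Var_\nu(q)$.
\end{lemma}

\begin{lemma}\label{lem:mean}
Let $\phi$ map $\cD$ into the unit ball of $\mathbb{R}^m$. There is a non-interactive $\epsilon$-LDP protocol, with one bit per player, whose output $\bar Z\in\mathbb{R}^m$ satisfies, for all $P$ and all $a\in\mathbb{R}^m$,
\[
\E\exp\langle a,\bar Z-\phi(P)\rangle\le\exp\Big(\frac{29\|a\|^2}{\epsilon^2n}\Big),
\qquad
\E\|\bar Z-\phi(P)\|^2\le\frac{15m}{\epsilon^2n}.
\]
\end{lemma}

\paragraph{Information and minimax.}
We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and the following bound.

\begin{lemma}[\citealp{XRb}]\label{lem:xr}
Let $X_1,\dots,X_N$ be i.i.d., let $w$ be jointly distributed with them, and let $X'$ be an independent copy of $X_1$. If $f$ takes values in $[0,1]$, then
\[
\E f(w,X')-\frac1N\sum_{i=1}^N\E f(w,X_i)\le\sqrt{\frac{I(w;X_1,\dots,X_N)}{2N}}.
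\]
\end{lemma}

Unless stated otherwise, ``the minimax theorem'' refers to the following form, which follows from von Neumann's theorem by compactness. Let $A$ be finite and let $f:A\times B\to\mathbb{R}$ be bounded. Suppose that for every finitely supported distribution of $b\in B$, some $a\in A$ has $\E_bf(a,b)\le c$. Then some distribution of $a$ has $\E_af(a,b)\le c$ for all $b\in B$.

\section{LDP Risk Minimization with Arbitrary Loss Functions}\label{sec:main}

\subsection{Basic Idea}

Suppose that $P$ is drawn from a prior $\nu$. The least information about $P$ that a good output must carry is the rate-distortion function
\[
R(\nu,\alpha)=\min\big\{I(P;w):\ P\sim\nu,\ \E\,\Err_P(w)\le\alpha\big\}.
\]
The minimum is over all conditional laws of $w\in\cC$ given $P$. By Lemma~\ref{lem:channel}, one message carries at most $\epsilon^2\max_q\Var_\nu(q)$ nats. A non-interactive protocol must use the same channels against every prior. We may therefore draw the prior itself at random, and reveal it to the server after the messages are sent.

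\begin{definition}\label{def:phi}
The \emph{conditional Fano number} of $\ell$ is
\[
\Phi(\alpha)=\sup\ \frac{\E_U\,R(\nu_U,\alpha)}{\max_{q:\cD\to\{\pm1\}}\E_U\Var_{\nu_U}(q)},
\]
where the supremum is over random variables $U$ with finitely many values and families of priors $(\nu_u)$, and $0/0=0$. We also set
\[
d(\alpha)=\sup_\nu R(\nu,\alpha),\qquad \lambda(\alpha)=\Big\lceil\log_2\frac{2+d(\alpha)}{\alpha^2}\Big\rceil .
\]
\end{definition}

We omit the argument when it is $\alpha$. By convexity, the maximum over $q$ does not change if all queries are allowed. Since variances are at most $1$, we have $d\le\Phi$. Taking $w$ to be a minimizer gives $d\le\ln|\cC|$. For a $1$-Lipschitz loss on a subset of the unit ball of $\mathbb{R}^p$, rounding the minimizer to an $\alpha$-net gives $d\le p\ln(3/\alpha)$.

\begin{example}\label{ex:index}
The familiar index problem shows the role of $U$. A parameter is a pair $(v,s)\in[N]\times\{0,1\}$. A record is either an index $u$, with loss $\mathbf{1}[v\ne u]$, or a string $\sigma\in\{0,1\}^N$, with loss $\mathbf{1}[s\ne\sigma_v]$. Let $P_{u,s}$ be the equal mixture of the index $u$ and a uniform string with $\sigma_u=s$. Take $U$ uniform on $[N]$ and $\nu_u$ uniform on $\{P_{u,0},P_{u,1}\}$.

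Every parameter other than $(u,s)$ has error at least $1/2$ under $P_{u,s}$, so $R(\nu_u,1/8)=\Omega(1)$. On the other hand, $\Var_{\nu_u}(q)=\hat q(\{u\})^2/4$, where $\hat q$ is the Fourier transform of $q$ restricted to strings. By Parseval's identity its average over $u$ is at most $1/(4N)$. Hence $\Phi(1/8)=\Omega(N)$, although $d\le\ln(2N)$.
\end{example}

The main theorem says that lower bounds of this kind are always nearly tight. The matching protocol is Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\caption{Random Query Mechanism}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} player $i\in[n]$ holds $x_i$; public loss $\ell$; parameters $\alpha,\epsilon$.
\State \textbf{Preprocessing:} choose a distribution $\rho$ on $\{\pm1\}^{\cD}$ that satisfies \eqref{eq:rho} below.
\For{each player $i\in[n]$}
\State Draw $q_i\sim\rho$ from the public string and send $B_i=\mathrm{RR}(q_i)$.
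\EndFor
\State The server applies to $(q_i,B_i)_{i\le n}$ a randomized map into $\cC$ that minimizes $\sup_P\E\,\Err_P(\wpriv)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every loss, $n^*(\alpha)\ge\Phi/\epsilon^2$. Conversely, for every integer $k\ge1$, Algorithm~\ref{alg:main} is $\epsilon$-LDP and has expected error at most $(k+2)\alpha$ with
\[
n=k\,\Big\lceil\frac{18\,\Phi}{\epsilon^2}\Big(\frac{2+d}{\alpha^2}\Big)^{1/k}\Big\rceil
\]
players. In particular, $n^*((\lambda+2)\alpha)\le\lambda\lceil36\,\Phi/\epsilon^2\rceil$.
\end{theorem}

The difficulty in the upper bound is that a message can be informative about $P$ and still say nothing about a good parameter. We therefore follow a \emph{target}: a good parameter that is allowed to depend on $P$. The messages cannot reveal more about the target than $P$ does, so there soon comes a time when the next message says little about it. At that time we average $P$ given the target and the past messages. The loss is linear in $P$, so the target keeps its risk. The averaged distribution is hard to observe, so by hypothesis it has a good parameter of small rate. That parameter becomes the new target. Each repetition costs error $\alpha$ and shrinks the missing information by a fixed factor.

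\begin{lemma}\label{lem:key}
Let $K$ be a channel with finitely many outputs, and let $m>0$. Suppose that
\begin{equation}\label{eq:hyp}
R(\nu,\alpha)\le m\,I(\nu,K)\qquad\text{for every prior }\nu .
\end{equation}
Let $k\ge1$ be an integer, $b\ge1$ and $s=\lceil bm\rceil$. Then there is a randomized map that turns $ks$ independent samples from $KP$ into a parameter $\hat w$ with
\[
\E\,\Err_P(\hat w)\le(k+1)\alpha+\sqrt{d/(2b^k)}\qquad\text{for every }P.
\]
\end{lemma}

\begin{proof}
There are finitely many deterministic maps from $ks$ messages to $\cC$. By the minimax theorem, it suffices to prove the bound on average over $P\sim\nu$, for a known prior $\nu$. Given $P$, let $Y_1,\dots,Y_{ks}$ be i.i.d.\ from $KP$, and write $H_t=(Y_1,\dots,Y_t)$.

For $j=0,\dots,k$ we construct a deterministic time $t_j\le js$ and a random parameter $w_j$ such that
\begin{enumerate}
\item[(i)] $w_j$ is a function of $P$, $H_{t_j}$ and independent randomness;
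\item[(ii)] $\E\,\Err_P(w_j)\le(j+1)\alpha$;
\item[(iii)] $I(w_j;P\mid H_{t_j})\le d\,b^{-j}$.
\end{enumerate}
For $j=0$, take $t_0=0$ and let $w_0$ attain $R(\nu,\alpha)\le d$.

Suppose that $t_j$ and $w_j$ are given, with $j<k$. By (i), the messages after time $t_j$ are independent of $w_j$ given $(P,H_{t_j})$. The chain rule and data processing give
\[
\sum_{t=t_j}^{t_j+s-1}I(w_j;Y_{t+1}\mid H_t)=I(w_j;H_{t_j+s}\mid H_{t_j})\le I(w_j;P\mid H_{t_j})\le d\,b^{-j}.
\]
Choose a time $t$ whose term is at most $d\,b^{-j}/s$, and set $t_{j+1}=t$. Define
\[
P'=\E[P\mid w_j,H_t].
\]
For each value $h$ of $H_t$, let $\nu_h$ be the conditional law of $P'$ given $H_t=h$. This is a prior with at most $|\cC|$ atoms.

Given $(P,w_j,H_t)$, the message $Y_{t+1}$ has law $KP$. Since $K$ is linear, its law given $(w_j,H_t)$ is $KP'$. Therefore
\[
\E\,I(\nu_{H_t},K)=I(P';Y_{t+1}\mid H_t)\le I(w_j;Y_{t+1}\mid H_t)\le d\,b^{-j}/s.
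\]
Using fresh randomness, draw $w_{j+1}$ given $P'$ from a conditional law that attains $R(\nu_{H_t},\alpha)$. Then (i) holds. Given $H_t$, the variables $P\to w_j\to P'\to w_{j+1}$ form a Markov chain. By \eqref{eq:hyp},
\[
I(w_{j+1};P\mid H_t)\le I(w_{j+1};P'\mid H_t)=\E\,R(\nu_{H_t},\alpha)\le\frac{m\,d\,b^{-j}}{s}\le d\,b^{-j-1},
\]
which is (iii). Given $(w_j,H_t)$, the parameter $w_{j+1}$ is independent of $P$, and $P$ has mean $P'$. As $L(w;\cdot)$ is linear,
\[
\E L(w_{j+1};P)=\E L(w_{j+1};P')\le\E L^*(P')+\alpha\le\E L(w_j;P')+\alpha=\E L(w_j;P)+\alpha .
\]
This proves (ii) and completes the construction.

The server draws $\hat w$ from the conditional law of $w_k$ given $H_{t_k}$, which it can do because it knows $\nu$. The KL divergence of the law of $(P,H_{t_k},w_k)$ from that of $(P,H_{t_k},\hat w)$ is $I(w_k;P\mid H_{t_k})\le d\,b^{-k}$. Errors lie in $[0,1]$, so (ii) and Pinsker's inequality give the lemma.
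\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a protocol with $n$ players and error at most $\alpha$, and let $P\sim\nu_u$. The messages are independent given $(P,r)$, and $r$ is independent of $P$. Hence
\[
R(\nu_u,\alpha)\le I(P;\wpriv)\le I(P;Y_1,\dots,Y_n\mid r)\le\sum_{i=1}^n\E_r\,I(\nu_u,K_{i,r}).
\]
Apply Lemma~\ref{lem:channel}(a) to each channel. The resulting random queries do not depend on $u$, so averaging over $U$ gives
\[
\E_UR(\nu_U,\alpha)\le n\epsilon^2\max_q\E_U\Var_{\nu_U}(q).
\]
This is the lower bound. It also shows that $\Phi$ is finite, since a distribution on a finite universe can be estimated by Lemma~\ref{lem:mean}.

For the upper bound, consider the payoff $R(\nu,\alpha)-\Phi\,\Var_\nu(q)$ with $q\in\{\pm1\}^{\cD}$. By Definition~\ref{def:phi}, against every finite mixture of priors some $q$ makes the expected payoff at most $0$. The minimax theorem gives a distribution $\rho$ such that
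\begin{equation}\label{eq:rho}
R(\nu,\alpha)\le\Phi\cdot\E_{q\sim\rho}\Var_\nu(q)\qquad\text{for every prior }\nu .
\end{equation}
If $\Phi=0$, every prior has a fixed parameter of average error at most $\alpha$, and by the minimax theorem no players are needed. Otherwise, Lemma~\ref{lem:channel}(b) shows that $K_\rho$ satisfies \eqref{eq:hyp} with $m=18\Phi/\epsilon^2$. Apply Lemma~\ref{lem:key} with $b=((2+d)/\alpha^2)^{1/k}$, so that $\sqrt{d/(2b^k)}\le\alpha$. For $k=\lambda$ we have $b\le2$.
\end{proof}

\begin{remark}
The proof only takes averages of distributions. The theorem therefore remains true if $P$ is promised to lie in a convex set, with all priors restricted to that set. One example is supervised learning with a known distribution of the features.
\end{remark}

\subsection{Empirical Risk}\label{sec:emp}

Let $P_D$ be the empirical distribution of a dataset $D\in\cD^n$, so that $\Err_{P_D}$ is the excess empirical risk.

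\begin{corollary}
Let $s=\lceil\log_2(2n/\alpha)\rceil$. If $n\ge\lambda\lceil36\,s^2\Phi/\epsilon^2\rceil$, some non-interactive $\epsilon$-LDP protocol has $\E\,\Err_{P_D}(\wpriv)\le(\lambda+3)\alpha$ for every $D\in\cD^n$. Conversely, if a protocol with $n\ge\ln|\cC|/\alpha^2$ players has expected empirical error at most $\alpha$ on every dataset, then $n\ge\Phi(2\alpha)/\epsilon^2$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:main} with privacy parameter $\epsilon/s$ on at most $n$ virtual players. Assign each of them publicly to an independent uniformly random real player, so that their records are i.i.d.\ from $P_D$. Abort if a real player receives more than $s$ assignments, which has probability at most $n/(s+1)!\le\alpha$. Privacy follows by composition.

For the converse, run the protocol on an i.i.d.\ sample. By Hoeffding's maximal inequality, its expected population error is at most $\alpha+\sqrt{\ln|\cC|/(2n)}\le2\alpha$. Now apply Theorem~\ref{thm:main}.
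\end{proof}

\section{A Computable Estimate of the Sample Complexity}\label{sec:pairs}

The definition of $\Phi$ ranges over all priors. In this section we show that pairs of distributions suffice if a factor of $d$ may be lost. The resulting quantity is the value of a semidefinite program.

\begin{definition}
The \emph{conflict} between two distributions is
\[
J(P,Q)=\min_{w\in\cC}\frac{\Err_P(w)+\Err_Q(w)}2=L^*\Big(\frac{P+Q}2\Big)-\frac{L^*(P)+L^*(Q)}2 .
\]
The \emph{separation} of $\ell$ is
\[
\Delta(\alpha)=\max_\phi\ \min_{J(P,Q)\ge\alpha}\|\phi(P-Q)\|,
\]
where $\phi$ ranges over maps from $\cD$ to a Euclidean unit ball. If no pair has conflict at least $\alpha$, then $\Delta(\alpha)=\infty$.
\end{definition}

The set of conflicting pairs need not be convex, but it is a union of $|\cC|^2$ polytopes. For $w,w'\in\cC$ let
\[
\cS_{ww'}=\big\{(P,Q):\ L(u;P)-L(w;P)+L(u;Q)-L(w';Q)\ge2\alpha\ \text{ for all }u\in\cC\big\}.
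\]
Every pair in $\cS_{ww'}$ has conflict at least $\alpha$. Conversely, a pair with conflict at least $\alpha$ lies in $\cS_{ww'}$ when $w$ and $w'$ are its minimizers. Linear programming duality gives the following lemma, proved in the appendix.

\begin{lemma}\label{lem:sdp}
$\Delta(\alpha)$ is the supremum of the numbers $\tau$ for which there are vectors $\phi(x),v_{ww'}$ of norm at most $1$ and numbers $\mu_{ww'u}\ge0$ satisfying, for all $w,w',x,x'$,
\begin{equation}\label{eq:sdp}
\langle v_{ww'},\phi(x)-\phi(x')\rangle\ge\tau+\sum_{u\in\cC}\mu_{ww'u}\big[\ell(u;x)-\ell(w;x)+\ell(u;x')-\ell(w';x')-2\alpha\big].
\end{equation}
The supremum is attained when it is finite. Every solution satisfies $\langle v_{ww'},\phi(P-Q)\rangle\ge\tau$ on $\cS_{ww'}$.
\end{lemma}

The constraints are linear in $\tau$, $\mu$ and the Gram matrix of the vectors. Thus this is a semidefinite program of size polynomial in $|\cC|$ and $|\cD|$. We also need two properties of $d$.

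\begin{lemma}\label{lem:d}
(a) There is a distribution $\Pi$ on $\cC$ with $\Pi\{w:\Err_P(w)\le2\alpha\}\ge e^{-2d}/4$ for every $P$.

(b) If $\hat P$ is the average of $2^\lambda$ independent draws from a prior with mean $\bar P$, then $\E L^*(\hat P)\ge L^*(\bar P)-2\alpha$.
\end{lemma}

\begin{proof}
(a) Fix a prior $\nu$ and let $w$ attain $R(\nu,\alpha)$. The event $\Err_P(w)\le2\alpha$ has probability at least $1/2$. Let $\theta$ be its probability when $P$ and $w$ are drawn independently from their marginals. Data processing gives $d\ge\frac12\ln(1/\theta)-\ln2$, so $\theta\ge e^{-2d}/4$. Some fixed parameter therefore achieves this probability against $\nu$, and the minimax theorem gives $\Pi$.

(b) The law of $\hat P$ is a prior. So there is a parameter $w$, drawn given $\hat P$, with $I(w;\hat P)\le d$ and $\E L(w;\hat P)\le\E L^*(\hat P)+\alpha$. By Lemma~\ref{lem:xr},
\[
L^*(\bar P)\le\E L(w;\bar P)\le\E L(w;\hat P)+\sqrt{d/2^{\lambda+1}}\le\E L^*(\hat P)+2\alpha.\qedhere
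\]
\end{proof}

The next lemma passes from pairs to whole convex sets.

\begin{lemma}\label{lem:helly}
Let $\cU$ be a convex set of distributions in which every pair has conflict at most $3\alpha$. Then some mixed parameter $\pi$ has $\Err_P(\pi)\le(3\lambda+2)\alpha$ for all $P\in\cU$.
\end{lemma}

\begin{proof}
Let $\nu$ be a prior on $\cU$ with mean $\bar P$, and let $\hat P_j$ be the average of $2^j$ independent draws from $\nu$. Then $\hat P_{j+1}$ is the midpoint of two independent copies of $\hat P_j$, both in $\cU$. Hence $\E L^*(\hat P_{j+1})\le\E L^*(\hat P_j)+3\alpha$. By Lemma~\ref{lem:d}(b),
\[
\min_w\E_{P\sim\nu}\Err_P(w)=L^*(\bar P)-\E L^*(\hat P_0)\le2\alpha+3\lambda\alpha .
\]
The minimax theorem completes the proof.
\end{proof}

It remains to find a convex confidence set that contains no pair of large conflict. Algorithm~\ref{alg:pairs} does this.

\begin{algorithm}[h]
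\caption{Pair Separation Mechanism}\label{alg:pairs}
\begin{algorithmic}[1]
\State \textbf{Input:} an optimal solution $(\phi,v)$ of \eqref{eq:sdp}, and $\Pi$ from Lemma~\ref{lem:d}(a).
\State The players run the protocol of Lemma~\ref{lem:mean} on $\phi$, and the server obtains $\bar Z$.
\State With $\eta=\epsilon^2n\Delta/116$ and $A=\frac2\alpha\exp\big(\frac{29\eta^2}{\epsilon^2n}\big)$, the server forms
\[
\cU=\big\{Q:\ \E_{(w,w')\sim\Pi\times\Pi}\exp\big(\eta\,|\langle v_{ww'},\bar Z-\phi(Q)\rangle|\big)\le A\big\}.
\]
\State Output $\wpriv\sim\pi$, where $\pi$ minimizes $\max_{Q\in\cU}\Err_Q(\pi)$ (any $\pi$ if $\cU$ is empty).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pairs}
For every loss,
\[
\epsilon^2n^*(\alpha)\ \ge\ \Phi(\alpha)\ \ge\ \max\Big\{\frac1{2\Delta(2\alpha)^2},\ d(\alpha)\Big\}.
\]
Conversely, Algorithm~\ref{alg:pairs} is $\epsilon$-LDP and has expected error at most $(3\lambda+3)\alpha$ whenever
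\[
n>\frac{464\,\big(4d+\ln(32/\alpha)\big)}{\epsilon^2\Delta(\alpha)^2}.
\]
If $\Delta(\alpha)=\infty$, this error is achievable with no players.
\end{theorem}

\begin{proof}
In the first display, only the bound involving $\Delta$ remains to be proved. Let $J(P,Q)\ge2\alpha$ and let $\nu$ be uniform on $\{P,Q\}$. A parameter with conditional laws $\pi_P,\pi_Q$ has average error at least $J(P,Q)(1-\TV(\pi_P,\pi_Q))$. Error $\alpha$ thus forces $\TV(\pi_P,\pi_Q)\ge1/2$. Each law is then at distance at least $1/4$ from their average, and Pinsker's inequality gives $R(\nu,\alpha)\ge1/8$.

With $\rho$ as in \eqref{eq:rho}, define the unit vectors $\phi_0(x)=(\sqrt{\rho(q)}\,q(x))_q$. Then $\E_{q\sim\rho}\Var_\nu(q)=\|\phi_0(P-Q)\|^2/4$, so \eqref{eq:rho} yields
\begin{equation}\label{eq:phi0}
J(P,Q)\ge2\alpha\quad\Longrightarrow\quad2\Phi\,\|\phi_0(P-Q)\|^2\ge1 .
\end{equation}
This proves the lower bound.

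If $\Delta=\infty$, apply Lemma~\ref{lem:helly} to the set of all distributions. Otherwise consider the set $\cU$ of Algorithm~\ref{alg:pairs}. It is convex, being a sublevel set of a convex function. By Lemma~\ref{lem:mean} and Markov's inequality, it contains the true distribution with probability at least $1-\alpha$.

Suppose that $P,Q\in\cU$ and $J(P,Q)\ge3\alpha$. With probability at least $e^{-4d}/16$ over $(w,w')\sim\Pi\times\Pi$, both $\Err_P(w)$ and $\Err_Q(w')$ are at most $2\alpha$. In that case $(P,Q)\in\cS_{ww'}$, so $\langle v_{ww'},\phi(P-Q)\rangle\ge\Delta$. The two exponentials for $P$ and $Q$ then sum to at least $2e^{\eta\Delta/2}$. Adding the constraints for $P$ and $Q$ gives $A\ge e^{-4d+\eta\Delta/2}/16$, that is,
\[
4d+\ln\frac{32}\alpha\ \ge\ \frac{\eta\Delta}2-\frac{29\eta^2}{\epsilon^2n}=\frac{\epsilon^2n\Delta^2}{464}.
\]
This contradicts the choice of $n$. Hence Lemma~\ref{lem:helly} applies to $\cU$, and the expected error is at most $(3\lambda+2)\alpha+\alpha$.
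\end{proof}

\begin{remark}
Both gaps are unavoidable in a bound based on $\Delta$. For linear losses on the unit ball of $\mathbb{R}^p$, the map $\phi(x)=x$ gives $\Delta=\Omega(\alpha)$, while $\Omega(p/(\epsilon^2\alpha^2))$ players are needed \citep{DJW}.

For the factor $\lambda$, take an integer $B\ge2$ and $\cD=[2^B]$. Let $\cC$ consist of the vectors $w\in\{0,\dots,B\}^{\cD}$ with $\sum_{x:w_x<B}2^{-w_x}\le1$, and let $\ell(w;x)=w_x/B$. The coordinatewise minimum of $w+1$, $w'+1$ and $B$ is again in $\cC$, so $J\le1/B$ for all pairs. For $\alpha=2/B$ we thus have $\Delta=\infty$ and $\lambda=O(B)$. However, $L^*$ vanishes on point masses, and each $w$ has at most $2^{B/2}$ coordinates with $w_x\le B/2$. With no players the error is therefore at least $1/4=\Omega(\lambda\alpha)$.
\end{remark}

\section{Inner Product Approximation Is Necessary and Sufficient}\label{sec:inner}

A polynomial approximation of a loss expresses it as an inner product $\langle a_w,\phi(x)\rangle$. The players privately release the mean of $\phi$, and the server can then evaluate the risk of any parameter. This seems to do more than is required, since the server only wants one good parameter.

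There is one evident way to do less. Parameters that are dominated by others may be ignored, however complicated their losses are. We show that, up to polynomial factors, this is the only saving possible.

\begin{definition}\label{def:gamma}
For $\gamma>0$, let $\Gamma(\gamma)$ be the least $\Gamma$ for which there are mixed parameters $(\sigma_w)_{w\in\cC}$ and vectors with $\|a_w\|\le\Gamma$ and $\|\phi(x)\|\le1$ such that, for all $w$ and $x$,
\[
\ell(\sigma_w;x)\le\ell(w;x)+\gamma
\qquad\text{and}\qquad
|\ell(\sigma_w;x)-\langle a_w,\phi(x)\rangle|\le\gamma .
\]
\end{definition}

Requiring $\sigma_w=w$ gives the approximate factorization norm of the loss table. For binary classification, the first inequality for both labels implies $|\ell(\sigma_w;x)-\ell(w;x)|\le\gamma$. In that case $\Gamma$ is essentially the norm in Theorem~\ref{thm:enp}.

\begin{theorem}\label{thm:inner}
For every loss, the following hold.
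\begin{enumerate}
\item[(a)] For $\gamma\in(0,1]$, there is a non-interactive $\epsilon$-LDP protocol with
\[
n=O\Big(1+\frac{\Gamma(\gamma)^2\,(d(\gamma)+\ln(2/\gamma))}{\epsilon^2\gamma^2}\Big)
\]
players that has expected error at most $8\gamma$ and estimates $L^*(P)$ within $10\gamma$ in expectation.
\item[(b)] $\Gamma\big(4\sqrt\lambda\,\alpha^{1/4}\big)\le11\sqrt{2\Phi(\alpha)+1}\le11\sqrt{2\epsilon^2n^*(\alpha)+1}$.
\end{enumerate}
\end{theorem}

Part (a) is the usual factorization mechanism, and we prove it in the appendix. For part (b), we first show that the optimal \emph{value} is nearly Lipschitz in a Euclidean embedding. We then obtain the inner products by duality.

\subsection{From Minimizers to Optimal Values}

Let $\phi_0$ be the map in \eqref{eq:phi0} and put $\tau=(2\Phi+1)^{-1/2}$. Call a pair $(P,Q)$ \emph{close} if $\|\phi_0(P-Q)\|\le\tau$. Close pairs form a convex set, and by \eqref{eq:phi0} they have conflict below $2\alpha$. Write
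\[
V(P,Q)=L^*(P)-L^*(Q),\qquad\beta=11\lambda\sqrt\alpha .
\]

\begin{lemma}\label{lem:envelope}
If $(P,Q)$ is close and $G$ is any distribution, then
\[
\Big|V\Big(\frac{P+G}2,\frac{Q+G}2\Big)-\frac{V(P,Q)}2\Big|\le\frac92\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $f(t)=\min_w[L(w;P)+tL(w;G)]$, and define $g(t)$ in the same way with $Q$ in place of $P$. Both functions are nondecreasing and $1$-Lipschitz. The pair $(\frac{P+tG}{1+t},\frac{Q+tG}{1+t})$ is close, so some parameter $w_t$ satisfies
\[
L(w_t;P)+L(w_t;Q)+2tL(w_t;G)\le f(t)+g(t)+8\alpha .
\]
Let $m=\lceil\alpha^{-1/2}\rceil$ and $h=1/m$. Evaluating the minima that define $f(t+h)$ and $g(t-h)$ at $w_t$ gives
\[
f(t+h)-f(t)\le g(t)-g(t-h)+8\alpha .
\]
Sum this over $t=h,2h,\dots,1-h$, and use $f(h)-f(0)\le h$ and $g(1-h)\le g(1)$. We obtain
\[
f(1)-f(0)\le g(1)-g(0)+h+8\alpha(m-1)\le g(1)-g(0)+9\sqrt\alpha .
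\]
The same holds with $f$ and $g$ exchanged. Since $f(0)=L^*(P)$ and $f(1)=2L^*(\frac{P+G}2)$, and likewise for $g$, the lemma follows.
\end{proof}

Thus $V$ is nearly affine on close pairs. The next lemma shows that a single additional query controls it.

\begin{lemma}\label{lem:value}
There is a mixed parameter $\bar\pi$ such that, for all $P$ and $Q$,
\[
V(P,Q)\le L(\bar\pi;P)-L(\bar\pi;Q)+\beta+\frac2\tau\|\phi_0(P-Q)\| .
\]
\end{lemma}

\begin{proof}
For a pair that is not close, the last term exceeds $2$ and the inequality holds for any $\bar\pi$. We prove it for close pairs without the last term.

Let $(P,Q)$ and $(P',Q')$ be close. Pass from $\frac{P+P'}2$ to $\frac{Q+P'}2$ and then to $\frac{Q+Q'}2$, applying Lemma~\ref{lem:envelope} at each step. This gives
\begin{equation}\label{eq:mid}
V\Big(\frac{P+P'}2,\frac{Q+Q'}2\Big)\ge\frac{V(P,Q)+V(P',Q')}2-9\sqrt\alpha .
\end{equation}
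Now let $(P,Q)$ be a random close pair with finitely many values and mean $(\bar P,\bar Q)$. Let $(\hat P,\hat Q)$ be the average of $2^\lambda$ independent copies. Averages of close pairs are close, so $\lambda$ applications of \eqref{eq:mid} give
\[
\E V(P,Q)\le\E V(\hat P,\hat Q)+9\lambda\sqrt\alpha .
\]
Let $\bar w$ be a minimizer for $\bar Q$. Then $\E L^*(\hat P)\le L(\bar w;\bar P)$, and Lemma~\ref{lem:d}(b) gives $\E L^*(\hat Q)\ge L(\bar w;\bar Q)-2\alpha$. Hence
\[
\E\big[V(P,Q)-L(\bar w;P)+L(\bar w;Q)\big]\le9\lambda\sqrt\alpha+2\alpha\le\beta .
\]
The minimax theorem gives one mixed parameter $\bar\pi$ that works for all close pairs.
\end{proof}

\subsection{From Optimal Values to Inner Products}

\begin{lemma}\label{lem:sandwich}
There are mixed parameters $\pi_w$ and vectors with $\|a_w\|\le11/\tau$ and $\|\phi(x)\|\le1$ such that, for all $w$ and $x$,
\begin{equation}\label{eq:sandwich}
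\ell(\pi_w;x)\le\langle a_w,\phi(x)\rangle\le\ell(w;x)+\beta .
\end{equation}
\end{lemma}

\begin{proof}
For a vector $v$, write $F_v(x)=\ell(\bar\pi;x)+\langle v,\phi_0(x)\rangle$. Fix $w$. Since $L^*(Q)\le L(w;Q)$, Lemma~\ref{lem:value} implies
\[
\max_{P,Q}\ \min_{\pi,\ \|v\|\le2/\tau}\ \big[L(\pi;P)-F_v(P)+F_v(Q)-L(w;Q)\big]\le\beta .
\]
The bracket is affine in $(P,Q)$ and in $(\pi,v)$, and both range over compact convex sets. So the maximum and the minimum can be exchanged. We obtain $\pi_w$ and $v_w$ such that, for all $x,x'$,
\[
\ell(\pi_w;x)-F_{v_w}(x)+F_{v_w}(x')-\ell(w;x')\le\beta .
\]
Let $c_w=\max_x[\ell(\pi_w;x)-F_{v_w}(x)]$, so that $|c_w|\le1+2/\tau$. Then
\[
\ell(\pi_w;x)\le F_{v_w}(x)+c_w\le\ell(w;x)+\beta\qquad\text{for all }x.
\]
Take $\phi(x)=(\phi_0(x),\ell(\bar\pi;x),1)/\sqrt3$ and $a_w=\sqrt3\,(v_w,1,c_w)$. As $\tau\le1$, we have $\|a_w\|\le\sqrt3\,(2+4/\tau)\le11/\tau$.
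\end{proof}

The inner product in \eqref{eq:sandwich} may be far from both of the losses that enclose it. We close this gap by iterating the map $w\mapsto\pi_w$ and averaging.

\begin{proof}[Proof of Theorem~\ref{thm:inner}(b)]
Let $\gamma=4\sqrt\lambda\,\alpha^{1/4}$, so that $\beta\le\gamma^2$. We may assume $\gamma\le1$, since otherwise $\Gamma(\gamma)=0$. Let $M$ be the stochastic matrix whose row $w$ is $\pi_w$. View $\ell$ and $g(w;x)=\langle a_w,\phi(x)\rangle$ as matrices with rows indexed by $\cC$. Then \eqref{eq:sandwich} reads $M\ell\le g\le\ell+\beta$ entrywise, and by induction $M^t\ell\le\ell+t\beta$.

Put $T=\lceil1/\gamma\rceil$ and $S=\frac1T\sum_{t=0}^{T-1}M^t$, and let $\sigma_w$ be row $w$ of $S$. Then $S\ell\le\ell+(T-1)\beta\le\ell+\gamma$. Moreover,
\[
S\ell+\beta\ \ge\ Sg\ \ge\ SM\ell=S\ell+\frac{M^T\ell-\ell}{T}\ \ge\ S\ell-\gamma .
\]
So $|Sg-S\ell|\le\gamma$ entrywise. Finally, $(Sg)(w;x)=\langle\E_{u\sim\sigma_w}a_u,\phi(x)\rangle$, and the averaged vectors have norm at most $11/\tau$. The second inequality in (b) is Theorem~\ref{thm:main}.
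\end{proof}

We can now answer the question from the introduction. Consider a family of losses with a size parameter $p\ge1$. Call a function of $\alpha$ \emph{polynomial} if one polynomial in $p$ and $1/\alpha$ bounds it over the whole family.

\begin{corollary}\label{cor:iff}
For every family of losses with values in $[0,1]$, the following are equivalent:
\begin{enumerate}
\item $n^*$ is polynomial at $\epsilon=1$;
\item $\Phi$ is polynomial;
\item $d$ and $1/\Delta$ are polynomial;
\item $d$ and $\Gamma$ are polynomial.
\end{enumerate}
When they hold, $n^*\le\mathrm{poly}(p,1/\alpha)/\epsilon^2$ for all $\epsilon\le1$. For $1$-Lipschitz losses on the unit ball of $\mathbb{R}^p$, the condition on $d$ holds automatically.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, (1) implies (2). Each of (2), (3) and (4) makes $d$ polynomial, so $\lambda(\alpha)=O((p/\alpha)^{1/10})$. Given a target error $\gamma\le1$, take $\alpha=(\gamma/(Cp))^5$ for a large constant $C$. Then both $(3\lambda+3)\alpha$ and $4\sqrt\lambda\,\alpha^{1/4}$ are at most $\gamma$. Theorems~\ref{thm:pairs} and~\ref{thm:inner}(b) now show that (2) implies (3) and (4). The upper bounds in Theorems~\ref{thm:main}, \ref{thm:pairs} and~\ref{thm:inner}(a) show that each of (2), (3) and (4) implies the stated bound on $n^*$.
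\end{proof}

In particular, if a loss can be minimized with polynomially many players, then so can its optimal risk be estimated. This extends the implication from learning to refutation of \citet{ENP} to all losses. It also allows model selection in one round. Given polynomially many parameter sets obeying a common polynomial bound, run the protocol of Theorem~\ref{thm:inner}(a) for each on its own group of players, and keep the output with the smallest estimated risk.

Lemma~\ref{lem:sandwich} shows that $\min_w\langle a_w,\phi(P)\rangle$ is within $O(\lambda\sqrt\alpha)$ of $L^*(P)$. The next example shows that this square root cannot be removed. A polynomial loss of accuracy in Theorem~\ref{thm:inner}(b) is therefore necessary.

\begin{example}\label{ex:sqrt}
Let $\mathcal V$ be a set of $e^{\Omega(p)}$ unit vectors in $\mathbb{R}^p$ with pairwise inner products at most $1/2$. Let $\cC$ be the unit ball, discretized as in Section~\ref{sec:prelim}. A record is a pair $(z,\sigma)$ with $z\in\mathcal V\cup\{0\}$ and $\sigma\in\{0,1\}^{\mathcal V}$. For $\gamma\le1/2$, consider the strongly convex loss
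\[
\ell(w;z,\sigma)=\frac{\|w-z\|^2+\gamma f_\sigma(w)}5,\qquad f_\sigma(w)=\max_{v\in\mathcal V}\sigma_v\Big(\langle v,w\rangle-\frac14\Big)_+ .
\]
Write $\bar z=\E z$. Since $f_\sigma$ is $1$-Lipschitz, $\Err_P(w)\le(\|w-\bar z\|+\gamma/2)^2/5$. Estimating $\bar z$ by Lemma~\ref{lem:mean} and projecting onto the ball gives $n^*(\gamma^2)=O(p/(\epsilon^2\gamma^2))$.

Now let $P_{u,s}$ be the equal mixture of $(u,0)$ and $(0,\sigma)$, with $\sigma$ uniform subject to $\sigma_u=s$. Here $\bar z=u/2$ and $\E f_\sigma(\bar z)=s/8$. Also $\E f_\sigma$ is $\frac12$-Lipschitz, so $\Err_{P_{u,s}}(\bar z)\le\gamma^2/80$. It follows that
\[
L^*(P_{u,1})-L^*(P_{u,0})\ge\gamma/40-\gamma^2/80\ge\gamma/60 .
\]
Take $u$ and $s$ uniform. An estimate of $L^*$ with expected error at most $\gamma/400$ reveals $\Omega(1)$ nats about $s$ given $u$. By Lemma~\ref{lem:channel}(a) and the Parseval bound of Example~\ref{ex:index}, $n$ messages reveal at most $n\epsilon^2/(4|\mathcal V|)$ nats. So this estimate needs $e^{\Omega(p)}$ players. By Theorem~\ref{thm:inner}(a), $\Gamma(\gamma/4000)$ is exponential in $p$ for fixed $\gamma$, although error $\gamma^2$ is achievable with a number of players linear in $p$.
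\end{example}

\section{Other Local Constraints and Interactive Protocols}

Lemma~\ref{lem:key} does not use privacy, so it applies to other models. Let $\cK$ be a family of channels with finitely many outputs. Assume that it is closed under public mixtures, that is, under choosing one of finitely many members at random and publishing the choice. Let $n^*_{\cK}$ be the sample complexity of non-interactive protocols that use channels from $\cK$ and a finite public string.

\begin{theorem}\label{thm:general}
Let $\Phi_{\cK}(\alpha)=\inf_{K\in\cK}\sup_\nu R(\nu,\alpha)/I(\nu,K)$. For every loss,
\[
n^*_{\cK}(\alpha)\ge\Phi_{\cK}(\alpha)\qquad\text{and}\qquad n^*_{\cK}\big((\lambda+2)\alpha\big)\le\lambda\big(2\Phi_{\cK}(\alpha)+1\big).
\]
\end{theorem}

\begin{proof}
Given a protocol with error $\alpha$, let $K$ draw $r$ and a uniform $i\in[n]$, publish both, and apply $K_{i,r}$. The first display in the proof of Theorem~\ref{thm:main} says that $R(\nu,\alpha)\le nI(\nu,K)$ for every $\nu$. For the upper bound we may assume that $\Phi_{\cK}$ is finite. Apply Lemma~\ref{lem:key} with $b=2$, $k=\lambda$ and $m=(\lfloor2\Phi_{\cK}\rfloor+1)/2>\Phi_{\cK}$.
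\end{proof}

This covers $(\epsilon,\delta)$-LDP for all values of the parameters, messages of bounded length, and their combinations. It also covers learning with no constraint, where $K$ is the identity.

We end by comparing with \emph{sequential} protocols, in which each player speaks once through an $\epsilon$-LDP channel that may depend on the earlier messages. Let $n_{\mathrm{seq}}$ be their sample complexity. Let
\[
\Phi_0(\alpha)=\sup_\nu\frac{R(\nu,\alpha)}{\max_q\Var_\nu(q)}
\]
be the quantity in Definition~\ref{def:phi} with $U$ constant. The next theorem, proved in the appendix, is a counterpart in our notation of the characterizations of \citet{Fel} and \citet{CR}.

\begin{theorem}\label{thm:seq}
For every loss,
\[
n_{\mathrm{seq}}\big((\lambda+2)\alpha\big)\le\lambda\Big\lceil\frac{36\,\Phi_0(\alpha)}{\epsilon^2}\Big\rceil
\qquad\text{and}\qquad
\Phi_0(2\alpha)\le\frac{2\big(\epsilon^2n_{\mathrm{seq}}(\alpha)\big)^2}{\alpha^2}.
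\]
\end{theorem}

Thus sequential interaction makes a family of losses learnable with polynomially many players, when one round does not, exactly if $\Phi_0$ is polynomial and $\Phi$ is not.

\section{Conclusions and Discussions}

We characterized the sample complexity of every bounded loss in the non-interactive local model, up to one logarithmic factor in the number of players and one in the error. We gave a semidefinite program that estimates it within a dimension factor. We also showed that inner product approximation, applied after dominated parameters are replaced, accounts for every loss of polynomial sample complexity.

Several questions remain. First, we do not know whether $\Phi$ can be approximated efficiently within polylogarithmic factors. Even the semidefinite program is polynomial only in the size of the loss table, and our results concern samples and not running time. Second, the best exponent of $\alpha$ in Theorem~\ref{thm:inner}(b) lies between $1/4$ and $1/2$, and we have not determined it. Third, our lower bound for the empirical risk assumes $n\ge\ln|\cC|/\alpha^2$. Finally, our arguments average distributions, so they do not cover non-convex promises such as realizable PAC learning.

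\appendix
\section{Details of Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
(a) Fix a record $x_0$, and let $k_x(y)$ be the density of $K(x)$ with respect to $K(x_0)$. For almost every $y$, the values $k_x(y)$ lie in $[a_y,e^\epsilon a_y]$, where $a_y=\min_xk_x(y)\in(0,1]$. So $k_x(y)=c_y+\frac12a_y(e^\epsilon-1)q_y(x)$ for some number $c_y$ and query $q_y$. Bounding $\KL$ by the $\chi^2$-divergence, with $y\sim K(x_0)$, we get
\[
\KL(KP\|KQ)\le\E_y\frac{(k_P(y)-k_Q(y))^2}{k_Q(y)}\le\frac{(e^\epsilon-1)^2}4\,\E_y\,q_y(P-Q)^2 .
\]
Here $k_P=\E_{x\sim P}k_x$, and $e^\epsilon-1\le2\epsilon$ for $\epsilon\le1$. The second claim follows from $I(\nu,K)=\E_{P\sim\nu}\KL(KP\|K\bar P)$, where $\bar P$ is the mean of $\nu$.

(b) Given $q$, the laws of the bit under $P$ and under $\bar P$ are at total variation distance $\epsilon|q(P-\bar P)|/6$. Apply Pinsker's inequality and average over $P$ and $q$.
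\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Each player draws a public Gaussian vector $g\sim\mathcal N(0,I_m)$ and sends $B=\mathrm{RR}(q_g)$, where $q_g(x)=\|\phi(x)\|\,\mathrm{sign}\langle g,\phi(x)\rangle$. Let $Z=\frac3\epsilon\sqrt{\pi/2}\,Bg$, and let $\bar Z$ be the average of these vectors over the players. For a unit vector $u$ we have $\E[g\,\mathrm{sign}\langle g,u\rangle]=\sqrt{2/\pi}\,u$, so $\E Z=\phi(P)$. Also $\E\|Z\|^2=9\pi m/(2\epsilon^2)$, which gives the second bound.

Let $X=\langle a,Z\rangle$ and let $X'$ be an independent copy. By Jensen's inequality, symmetry and the convexity of $\cosh$,
\[
\E e^{X-\E X}\le\E\cosh(X-X')\le\E\cosh(2X)=\exp(9\pi\|a\|^2/\epsilon^2).
\]
The last step uses $|X|=\frac3\epsilon\sqrt{\pi/2}\,|\langle a,g\rangle|$. Apply this to $a/n$, multiply over the players, and note that $9\pi\le29$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
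Suppose that \eqref{eq:sdp} holds and that $(P,Q)\in\cS_{ww'}$. Average \eqref{eq:sdp} over $x\sim P$ and $x'\sim Q$. Every bracket becomes nonnegative, so $\|\phi(P-Q)\|\ge\langle v_{ww'},\phi(P-Q)\rangle\ge\tau$. Hence $\Delta\ge\tau$.

Conversely, let $0<\tau\le\Delta$ be finite, and let $\phi$ attain $\Delta$. If $\cS_{ww'}$ is nonempty, the compact convex set $\{\phi(P-Q):(P,Q)\in\cS_{ww'}\}$ is at distance at least $\tau$ from the origin. So some unit vector $v_{ww'}$ has $\langle v_{ww'},\phi(P-Q)\rangle\ge\tau$ on $\cS_{ww'}$. Linear programming duality gives multipliers $\mu_{ww'u}\ge0$ for which the averaged form of \eqref{eq:sdp} holds for all $P$ and $Q$. Point masses give \eqref{eq:sdp}.

If $\cS_{ww'}$ is empty, Farkas' lemma gives a nonnegative combination of the brackets that is negative for all $x,x'$. Take $v_{ww'}=0$ and a sufficiently large multiple of that combination.
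\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}(a)]
Take $\sigma_w,a_w,\phi$ from Definition~\ref{def:gamma}, and $\Pi$ from Lemma~\ref{lem:d}(a) at error $\gamma$. The players release $\bar Z$ as in Lemma~\ref{lem:mean}. The server draws $N=\lceil4e^{2d(\gamma)}/\gamma\rceil$ independent candidates from $\Pi$ and selects the candidate $\hat w$ that minimizes $\langle a_w,\bar Z\rangle$. It outputs $\wpriv\sim\sigma_{\hat w}$ and the estimate $\langle a_{\hat w},\bar Z\rangle$.

Let $\xi$ be the largest value of $|\langle a_w,\bar Z-\phi(P)\rangle|$ over the candidates. By Lemma~\ref{lem:mean} and the subgaussian maximal inequality,
\[
\E\,\xi\le2\Gamma(\gamma)\sqrt{29\ln(2N)/(\epsilon^2n)},
\]
which is at most $\gamma$ for the stated $n$. With probability at least $1-e^{-1/\gamma}\ge1-\gamma$, some candidate $w$ has $\Err_P(w)\le2\gamma$. In that case
\[
L(\sigma_{\hat w};P)\le L(\sigma_w;P)+2\gamma+2\xi\le L^*(P)+5\gamma+2\xi .
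\]
So the expected error is at most $8\gamma$. The estimate is within $\gamma+\xi$ of $L(\sigma_{\hat w};P)$, hence within $10\gamma$ of $L^*(P)$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
For the upper bound we may assume $\Phi_0>0$, as in Theorem~\ref{thm:main}. Follow the proof of Lemma~\ref{lem:key} with $m=18\Phi_0/\epsilon^2$, $b=2$ and $k=\lambda$. There are finitely many deterministic strategies that ask $\pm1$-valued queries adaptively, so it again suffices to treat a known prior.

While the target is $w_j$, after a history $h$ the server computes the conditional law $\nu_h$ of $\E[P\mid w_j,h]$. It asks the next player for $\mathrm{RR}(q)$, where $q$ maximizes $\Var_{\nu_h}(q)$. By Lemma~\ref{lem:channel}(b), this channel satisfies \eqref{eq:hyp} for the prior $\nu_h$, which is the only prior to which the proof applies it. Later messages remain independent of $w_j$ given $(P,H_{t_j})$. Once the time $t_{j+1}$ is fixed, the strategy switches to the target $w_{j+1}$ at that time. The rest of the proof is unchanged.

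For the lower bound, take a sequential protocol with $n$ players and error $\alpha$, and let $T_P$ be the law of its transcript. Let $\nu$ be a prior with mean $\bar P$ and $R(\nu,2\alpha)>0$, and put $v=\max_q\Var_\nu(q)$. The chain rule and Lemma~\ref{lem:channel}(a) give
\[
\E_{P\sim\nu}\KL(T_{\bar P}\|T_P)\le n\epsilon^2v,
\qquad
R(\nu,2\alpha)\le\E_{P\sim\nu}\KL(T_P\|T_{\bar P})\le4n\epsilon^2 .
\]
The first bound holds because the history is drawn from $T_{\bar P}$, which does not depend on $P$. The second uses $|q(P-\bar P)|\le2$.

An output computed from $T_{\bar P}$ is independent of $P$. Since $R(\nu,2\alpha)>0$, its average error exceeds $2\alpha$. Hence $\alpha\le\E_P\TV(T_{\bar P},T_P)\le\sqrt{n\epsilon^2v/2}$. Combining these bounds gives $R(\nu,2\alpha)/v\le2(n\epsilon^2)^2/\alpha^2$.
\end{proof}

\end{document}
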